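# The Chaotic Probability Models of an Individual Sequence: An Asymptotic Classification of What Selection Rules Can See

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaotic probability models are sets of measures estimated from relative frequencies along causally selected subsequences of a finite time series. Existing guarantees assume that the series came from a suitable source. We drop this assumption and determine what rules of Kolmogorov complexity at most $\beta n$ can see in an arbitrary sequence of length $n$, for all $\beta$ at once. The finite alphabet and the conditioning length are fixed, rules are total, and the results hold up to errors that vanish as $n$ grows.

Every sequence carries a chain of weighted conditional models, indexed by complexity levels, each refining the earlier ones. The complexity rate needed to expose a pattern of frequencies is the level of one of these models plus a conditional mutual information. Conversely, the frequencies predicted by any chain occur. The essential members of the chain, which we call records, are uniquely determined by the frequencies seen by rules with finitely many labels. The least complexity rate of a source that reproduces these frequencies is the level of the last record. Like the known universal estimators, ours is not computable.

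**Keywords:** Imprecise Probabilities, Foundations of Probability, Place Selection Rules, Kolmogorov Complexity, Structure Function

## 1 Introduction

### 1.1 Does a Finite Sequence Have a Set of Measures?

Fierens, Fine and Rêgo [5] [6] [15] sought an objective, frequentist meaning for sets of measures. In Rêgo's conditional model [14], each string $y$ of $K$ previous outcomes has a set $\mathcal M_{|K}(y)$ of transition measures, and a selection function chooses among them using the whole past. The sets are estimated by applying to the data all causal selection rules below a complexity bound.

The theory guarantees that this works if the data came from a sufficiently simple selection function. An objective interpretation needs more. The estimate changes with the complexity bound, and complex rules find biased subsequences even in fair coin tosses. Different rules might also suggest incompatible models. Which of the measures seen belong to the data, and how can they vary with the bound? Can simulation reproduce them? The last question, self-consistency of simulation and estimation, is left open in [14].

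We answer these questions asymptotically, with no assumption on the origin of the data. Every sequence has a *totally ordered* family $\Gamma$ of models $\Pi$, each available at a complexity level $r$. In the limit, the complexity per symbol needed to expose a pattern $\tau$ of frequencies is

$$\min_{(r,\Pi)\in\Gamma}\ \big[\,r+\min I(U;X\mid S,\nu)\,\big].$$

Here the state $S$ and the measure $\nu$ are drawn from $\Pi$, the outcome $X$ is drawn from $\nu$, and the inner minimum is over labels $U$ such that $(S,U,X)$ has law $\tau$. Thus a rule can do no better than to acquire one model of the chain and spend its remaining bits on fitting noise. The ordering is the only restriction on the family, apart from the obvious balance of state frequencies.

### 1.2 Previous Work and Overview

The study of finite sequences through simple selection rules goes back to Kolmogorov 1963 [11]. Rêgo and Fine [15] and Rêgo [14] give universal estimators for sources of small complexity rate. Theorem 3.6 of [14], which follows Fierens and Fine, shows that a source can look like an ordinary Markov chain to one family of rules and reveal its transition sets to another. We determine all the ways in which the picture can change with the complexity rate of the rules.

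For infinite sequences, Dawid [3] proved that computable forecasts calibrated against all computable rules agree asymptotically. De Cooman and De Bock [4] and Fröhlich, Derr and Williamson [7] attach interval forecasts and upper previsions to infinite sequences. Kalnishkan, Vyugin and Vovk [10] relate the asymptotic losses attainable in different prediction games, without a complexity budget. That one well calibrated predictor can serve many losses is the theme of Gopalan et al. [9].

The closest work is in algorithmic statistics. V'yugin [20] studied the least prediction loss as a function of the predictor's complexity. Vereshchagin and Vitányi [17] found all shapes of Kolmogorov's structure function, and hence of that curve for logarithmic loss. They later treated rate-distortion curves of individual strings [18], where the approximation does not read the past. These results describe one numerical curve at a time. Ours describes all causally selected frequencies, and so the curves of all finite decision problems jointly. Our precision, $o(n)$, is coarser than the logarithmic precision of [17].

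We borrow three tools: sorting programs by halting time [8] [16] [17], defensive forecasting [12] [19], and type covering [2].

Section 2 defines chains of models. Section 3 states the classification and proves a criterion for computing what rules see. Section 4 constructs the chain of an arbitrary sequence, Section 5 proves uniqueness, and Section 6 treats simulation. Section 7 draws consequences for decisions and for stochasticity, and Section 8 concludes.

## 2 From Model to Data

### 2.1 Instrumental Interpretation

Fix an alphabet $\mathcal X$ with $2\le\xi<\infty$ letters and an integer $K\ge0$. Let $\mathcal P$ be the set of probability measures on $\mathcal X$, with the total variation distance. Logarithms have base 2, and $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. Put $B=1+\log\xi$.

For $x\in\mathcal X^n$, write $x^{t-1}$ for the first $t-1$ letters. The *state* $y_t\in\mathcal X^K$ consists of the $K$ letters before time $t$, padded with a fixed letter when $t\le K$.

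A *selection function* is a table $F$ assigning a rational point of $\mathcal P$ to every string of length less than $n$. It defines the source

$$P_F(x)=\prod_{t=1}^nF(x^{t-1})(x_t).$$

We write $\mathrm{KP}(F)$ for the prefix Kolmogorov complexity of the table [13].

It is useful to record how often each measure is used. A *model* is a Borel probability measure $\Pi$ on $\mathcal X^K\times\mathcal P$. Its random variables are $(S,\nu)\sim\Pi$ and an outcome $X$ with

$$P(X=a\mid S,\nu)=\nu(a).$$

The support of $\nu$ given $S=y$ is the transition set $\mathcal M_{|K}(y)$, which need not be convex. The entropy of the model is $h(\Pi)=H(X\mid S,\nu)$. The model is *balanced* if the last $K$ letters of the string $SX$ have the same law as $S$.

We give models the Wasserstein distance, with distinct states at distance 1. This space is compact, its topology is that of weak convergence, and $h$ is continuous. The model used by $F$ on $x$, denoted $\Pi(F,x)$, is the empirical law of $(y_t,F(x^{t-1}))$, $1\le t\le n$.

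### 2.2 Chains of Models

The following is Blackwell's order [1], taken state by state.

**Definition 2.1: (Refinement)** We write $\Pi\preceq\Pi'$ if there are random variables $(S,\nu,\nu')$ with $(S,\nu)\sim\Pi$, $(S,\nu')\sim\Pi'$ and $E[\nu'\mid S,\nu]=\nu$.

Drawing $X$ from $\nu'$ in this coupling gives an outcome for both models, and

$$h(\Pi)-h(\Pi')=I(\nu';X\mid S,\nu)=E\,D(\nu'\|\nu).\tag{1}$$

Hence comparable models give the same law to $(S,X)$, and they coincide if their entropies are equal.

**Definition 2.2: (Chain and Record)** A *chain* is a compact set $\Gamma$ of pairs $(r,\Pi)$, with *level* $r\in[0,\log\xi]$ and $\Pi$ balanced, such that:

- some point has level 0;
- any two points can be named $(r,\Pi)$ and $(r',\Pi')$ so that $r\le r'$ and $\Pi\preceq\Pi'$.

The *score* of $(r,\Pi)$ is $r+h(\Pi)$. The point is a *record* if every other point of level at most $r$ has a strictly larger score.

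**Definition 2.3: (Predicted Profile)** Let $\Gamma$ be any set of pairs of a level and a model, and let $q\ge1$. The set $V_q(\Gamma)$ consists of the pairs $(\beta,\tau)$, $0\le\beta\le B$, with the following property. For some $(r,\Pi)\in\Gamma$, a label $U\in\{1,\dots,q\}$ can be adjoined to the variables of $\Pi$ so that

$$(S,U,X)\sim\tau,\qquad r+I(U;X\mid S,\nu)\le\beta.\tag{2}$$

We call $(r,\Pi)$ a *witness* for $(\beta,\tau)$, and write $V(\Gamma)=(V_q(\Gamma))_{q\ge1}$.

## 3 From Data to Model

### 3.1 Subsequence Analysis

A *$q$-rule* is a table $\varphi$ assigning a label in $\{1,\dots,q\}$ to every string of length less than $n$. It divides the data causally into $q$ subsequences. The selection rules of [14] are the case $q=2$. We encode the labels by a fixed computable sequence of distinct rational points of $\mathcal P$, so that every rule is formally a selection function.

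The *pattern* $\tau(\varphi,x)$ is the empirical law of $(y_t,\varphi(x^{t-1}),x_t)$.

**Definition 3.1: (Observed Profile)** For $x\in\mathcal X^n$, let

$$V_q(x)=\{(\beta,\tau(\varphi,x)):\ \varphi\text{ is a }q\text{-rule},\ \mathrm{KP}(\varphi)/n\le\beta\le B\}.$$

We write $V(x_n)\to V(\Gamma)$ if $V_q(x_n)\to V_q(\Gamma)$ in Hausdorff distance for every $q$. In such statements $x_n$ denotes a whole string of length $n$, and $n$ runs through an infinite set of integers.

The universal estimator of [14] is read off from $V_2(x)$. At a given $\beta$, it consists of the conditional laws $\tau(\cdot\mid y,1)$ for which the state $y$ and the label 1 occur together often enough.

### 3.2 Classification of Profiles

The main theorem says that the limits of observed profiles are exactly the profiles predicted by chains.

**Theorem 3.2: (Classification)** *Fix $\mathcal X$ and $K$.*

*(a) Every sequence of strings $x_n\in\mathcal X^n$ has a subsequence along which $V(x_n)\to V(\Gamma)$ for some chain $\Gamma$.*

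*(b) For every chain $\Gamma$ there are strings $x_n\in\mathcal X^n$, $n\ge1$, with $V(x_n)\to V(\Gamma)$.*

*(c) Two chains have the same profile if and only if they have the same records.*

**Remark 3.3:** The approximation is uniform. Given $q$ and $\epsilon$, for all large $n$ every $x\in\mathcal X^n$ has $V_q(x)$ within $\epsilon$ of some $V_q(\Gamma)$. Otherwise a sequence of exceptions would contradict (a). Also, for all large $n$ every $V_q(\Gamma)$ is within $\epsilon$ of some $V_q(x)$ with $x\in\mathcal X^n$. To see this, apply (b) to a finite $\epsilon/2$-net of the sets $V_q(\Gamma)$.

Parts (a), (c) and (b) are proved in Sections 4, 5 and 6, respectively.

### 3.3 A Criterion for Computing Profiles

We test a selection function $G$ by betting against it, using another selection function $F$ as side information.

Fix a computable list $f_1,f_2,\dots$ of all functions on $\mathcal X^K\times\mathcal P\times\mathcal P\times\mathcal X$ of the form

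$$f(y,\nu,z,a)=\max\{R_{y,a}(\nu,z),\,1/j\},$$

where the $R_{y,a}$ are rational polynomials and $j$ is a positive integer. The list is uniformly dense among the positive continuous functions. Define

$$b_i(y,\nu,z,a)=\frac{f_i(y,\nu,z,a)}{\sum_{a'}\nu(a')f_i(y,\nu,z,a')},$$

$$W(G,F,x)=\frac1n\sum_{i=1}^n\prod_{t=1}^nb_i\big(y_t,G(x^{t-1}),F(x^{t-1}),x_t\big).$$

Each bet is fair under $\nu$, so

$$\sum_xP_G(x)\,W(G,F,x)=1.\tag{3}$$

Let $F_*$ be the constant selection function whose value is the uniform measure.

**Lemma 3.4:** *Suppose $W(G_n,F_n,x_n)\le2^{cn+o(n)}$. Suppose also that the joint empirical law, along $x_n$, of the state, the value of $G_n$, the value of $F_n$ and the outcome converges to the law of $(S,\nu,Z,X)$. Then $p=P(X\in\cdot\mid S,\nu,Z)$ satisfies $E\,D(p\|\nu)\le c$.*

**Proof:** Keep one term of $W$, take logarithms, divide by $n$ and pass to the limit. For each $f=f_i$ we get

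$$E\Big[\log f(S,\nu,Z,X)-\log\sum_a\nu(a)f(S,\nu,Z,a)\Big]\le c.$$

By density this holds for all positive continuous $f$. By bounded almost sure approximation it holds for all Borel $f$ bounded away from 0 and $\infty$.

Take $f=(p(a)+\eta)/(\nu(a)+\eta)$ with $\eta>0$. Then $\sum_a\nu(a)f\le1+\xi\eta$, so

$$E\sum_ap(a)\log\frac{p(a)}{\nu(a)+\eta}\le c+\log(1+\xi\eta).$$

Let $\eta\downarrow0$ and use monotone convergence. ∎

The next lemma shows that additional information can be bought at its Shannon price.

**Lemma 3.5:** *Suppose the empirical law, along $x_n$, of the state, the value of $G_n$ and the outcome converges to the law of $(S,\nu,X)$. Adjoin any label $U\in\{1,\dots,q\}$. Then there are $q$-rules $\varphi_n$ whose patterns converge to the law of $(S,U,X)$, with*

$$\mathrm{KP}(\varphi_n)\le \mathrm{KP}(G_n)+nI(U;X\mid S,\nu)+o(n).$$

**Proof:** Fix $\epsilon>0$. Cut $\mathcal P$ by finitely many hyperplanes $\nu(a)=\text{constant}$, each of probability zero, and let $C$ be the cell containing $\nu$. By martingale convergence along finer and finer partitions, we can arrange that

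$$I(U;X\mid S,C)\le I(U;X\mid S,\nu)+\epsilon.$$

Round the constants to multiples of $1/n$, so that they take $O(\log n)$ bits to specify. Classify each time by its state and by the rounded cell containing the value of $G_n$. Since the boundaries have probability zero, the empirical law of class and outcome converges to that of $((S,C),X)$.

The type covering lemma [2] says the following. For a joint type $Q$ of label words and letter words of length $N$, with mutual information $I(Q)$, there is a list of at most $2^{NI(Q)+O(\log N)}$ label words such that every letter word with the marginal type of $Q$ has joint type $Q$ with a member of the list. A smallest such list can be found by exhaustive search.

Apply this to the outcomes in each class of positive limiting frequency. Choose $Q$ to have their actual type as its marginal and to converge to the law of $(U,X)$ given that class. In the other classes use the label 1 throughout. Specifying the types and one label word per class takes $nI(U;X\mid S,C)+o(n)$ bits.

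The rule outputs the $i$-th label of a class on its $i$-th visit to that class, and outputs 1 if the word is exhausted. It is total and causal, and its pattern has the required limit. Finally let $\epsilon\to0$ slowly with $n$. ∎

**Definition 3.6: (Ladder)** A *ladder of slack $\delta$* for $x\in\mathcal X^n$ is a finite set of pairs $(k,G)$, where $0\le k\le n\log\xi$ and $G$ is a selection function. It must contain a pair with $k=0$ and satisfy:

- **(L1)** $\mathrm{KP}(G)\le k+\delta n$ for every pair;
- **(L2)** $W(G,F_*,x)\le2^{\delta n}$ for every pair;
- **(L3)** for every $F$ with $\mathrm{KP}(F)\le n\log\xi$, some pair has $W(G,F,x)\le2^{\mathrm{KP}(F)-k+\delta n}$.

Its *graph* is the set of points $(k/n,\Pi(G,x))$.

**Proposition 3.7:** *If the strings $x_n$ have ladders whose slacks tend to 0 and whose graphs converge in Hausdorff distance to a compact set $\Gamma$, then $V(x_n)\to V(\Gamma)$. Every model in $\Gamma$ is balanced.*

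**Proof:** Take ladder pairs $(k_n,G_n)$ whose graph points converge to $(r,\Pi)$. By (L2) and Lemma 3.4 with $c=0$, every limit of the empirical laws of state, value of $G_n$ and outcome satisfies $P(X\in\cdot\mid S,\nu)=\nu$. These laws therefore converge to the law of the variables of $\Pi$. The empirical laws of $y_t$ and $y_{t+1}$ differ by at most $1/n$, so $\Pi$ is balanced.

Call $\tau$ *admissible* if its $(S,X)$-marginal is the limiting empirical law of state and outcome. Every pattern in $V_q(\Gamma)$ is admissible. Conversely, $(\log\xi,\tau)\in V_q(\Gamma)$ for every admissible $\tau$: use a witness of level 0 and draw $U$ from $\tau(\cdot\mid S,X)$.

*Every point of $V_q(\Gamma)$ is approached.* Let $(\beta,\tau)\in V_q(\Gamma)$. By the last observation, and because both profiles are closed under increasing $\beta$ up to $B$, we may assume $\beta\le\log\xi$. Choose ladder pairs converging to a witness. Then (L1) and Lemma 3.5 give rules of complexity at most $\beta n+o(n)$ whose patterns converge to $\tau$.

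*Every limit point belongs to $V_q(\Gamma)$.* Suppose that, along a subsequence, $\mathrm{KP}(\varphi_n)\le\beta n+o(n)$ and $\tau(\varphi_n,x_n)\to\tau$. Since $\tau$ is admissible, we may assume $\beta<\log\xi$. Choose $(k_n,G_n)$ by (L3) with $F=\varphi_n$. Pass to a subsequence on which the graph points converge to some $(r,\Pi)\in\Gamma$ and the joint empirical laws converge to the law of $(S,\nu,U,X)$. By Lemma 3.4,

$$I(U;X\mid S,\nu)=E\,D\big(P(X\in\cdot\mid S,\nu,U)\,\big\|\,\nu\big)\le\beta-r.$$

This is (2).

In a compact space, these two properties show that $V_q(\Gamma)$ is closed and is the Hausdorff limit. ∎

## 4 Universal Family of Selection Functions

We now construct one family of selection functions that is a ladder for all strings of length $n$ simultaneously. It is totally ordered because its members are computed from longer and longer prefixes of a single number.

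Enumerate the halting programs $p$ of the reference prefix machine, and let $\Omega=\sum_p2^{-|p|}$. This number is irrational [13]. Let $\Omega_r$ be its truncation to $r$ binary places, and let $T_r$ be the first stage at which the enumerated weight reaches $\Omega_r$. Stage $T_0$ is the empty stage. The *depth* $d(p)\ge1$ is the least $r$ such that $p$ is enumerated by stage $T_r$.

The following facts are standard [16].

**Lemma 4.1:** *The programs of depth at most $r$ form a finite list, which can be computed, with their depths and outputs, from the first $r$ bits of $\Omega$. Moreover,*

$$\sum_{d(p)>r}2^{-|p|}<2^{-r},\qquad d(p)\le|p|.\tag{4}$$

**Proof:** The first $r$ bits determine $T_0,\dots,T_r$. The weight remaining after $T_r$ is at most $\Omega-\Omega_r<2^{-r}$. In particular, no program of length $r$ remains. ∎

Write $F_p$ for the output of $p$. From now on, sums involving $F_p$ are restricted to programs that output a selection function for the length $n$ under discussion.

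The next lemma is a finite form of defensive forecasting [12] [19].

**Lemma 4.2:** *Given $n$ and a finite list of selection functions $F$ with nonnegative rational weights $w_F$ of sum at most 1, one can compute a selection function $G$ such that*

$$\sum_Fw_F\,W(G,F,x)\le2\qquad\text{for all }x\in\mathcal X^n.$$

**Proof:** Define $G$ by induction on the length of the history. At a given history, let $c$ be the weighted sum above, with the products taken only over times already elapsed. Let $c_a(\nu)$ be its next value if $G$ chooses $\nu$ and the outcome is $a$. The functions $c_a$ are continuous, and $\sum_a\nu(a)c_a(\nu)=c$.

Thus every $\nu$ lies in one of the closed sets $\{c_a\le c\}$ with $a$ in the support of $\nu$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these $\xi$ sets have a common point. So some rational $\nu$ has $c_a(\nu)<c+1/n$ for every $a$. We find one by search and take it as the value of $G$. The sum starts at no more than 1 and grows by less than $1/n$ at each of $n$ steps. ∎

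For $r=0,1,\dots,\lfloor n\log\xi\rfloor$, define $G_r$ by applying Lemma 4.2 to the following list:

- each $F_p$ with $d(p)=r$, with weight $2^{r-2-|p|}$;
- each of $F_*,G_0,\dots,G_{r-1}$, with weight $1/(2r+2)$.

By (4), the weights sum to at most 1. Our estimator is

$$\widehat\Gamma(x)=\{(r/n,\Pi(G_r,x)):\ 0\le r\le n\log\xi\}.$$

**Theorem 4.3: (Universality)** *If $\widehat\Gamma(x_n)$ converges in Hausdorff distance to a compact set $\Gamma$, then $\Gamma$ is a chain and $V(x_n)\to V(\Gamma)$.*

**Remark 4.4:** The nonempty compact subsets of a compact metric space form a compact space in Hausdorff distance. A convergent subsequence therefore always exists, and Theorem 3.2(a) follows.

**Proof:** The functions $G_0,\dots,G_r$ can all be computed from $n$ and the first $r$ bits of $\Omega$. Hence $\mathrm{KP}(G_r)\le r+O(\log n)$. For every $x$, Lemma 4.2 gives

$$W(G_r,F,x)\le4(r+1)\qquad\text{for }F\in\{F_*,G_0,\dots,G_{r-1}\},\tag{5}$$

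$$W(G_r,F_p,x)\le2^{|p|-r+3}\qquad\text{if }d(p)=r.\tag{6}$$

If $\mathrm{KP}(F)\le n\log\xi$, a shortest program for $F$ has depth at most $n\log\xi$, so (6) applies to it. The pairs $(r,G_r)$ thus form a ladder of slack $O((\log n)/n)$ for every $x$. Proposition 3.7 gives convergence of the profiles and balance of the models. Clearly $\Gamma$ has a point of level 0.

It remains to compare two distinct points $(r,\Pi)$ and $(r',\Pi')$ of $\Gamma$. They are limits of graph points with indices $k_n$ and $k_n'$. After passing to a subsequence and possibly exchanging the points, $k_n<k'_n$ for all $n$. Hence $r\le r'$.

Pass to a further subsequence on which the joint empirical law of the state, the values of $G_{k_n}$ and $G_{k'_n}$, and the outcome converges to the law of $(S,\nu,\nu',X)$. By (5) and Lemma 3.4,

$$P(X\in\cdot\mid S,\nu,\nu')=\nu',\qquad P(X\in\cdot\mid S,\nu)=\nu.$$

Therefore $E[\nu'\mid S,\nu]=\nu$, that is, $\Pi\preceq\Pi'$. ∎

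## 5 Objectivity of the Records

The estimator $\widehat\Gamma$ depends on the reference machine and on several arbitrary choices. A limiting profile does not, since a change of optimal machine alters complexities by a constant. We now show that the profile determines the records, so that they too are free of these choices.

For a pattern $\tau$, put $h(\tau)=H(X\mid S,U)$. Let $\Pi_\tau$ be the law of $(S,P(X\in\cdot\mid S,U))$. This is the model obtained by taking the frequencies along the subsequences at face value. Define

$$\ell(\beta)=\inf\{\beta'+h(\tau):\ \beta'\le\beta,\ (\beta',\tau)\in V_q(\Gamma)\text{ for some }q\}.$$

**Lemma 5.1:** *Let $\Gamma$ be a compact set of pairs of a level and a model, containing a point of level 0. Then $\ell(\beta)$ is the least score of a point of $\Gamma$ of level at most $\beta$.*

**Proof:** If $(r,\Pi)$ witnesses $(\beta',\tau)$, then

$$\begin{aligned}\beta'+h(\tau)&\ge r+I(U;X\mid S,\nu)+H(X\mid S,U)\\&=r+h(\Pi)+I(\nu;X\mid S,U).\end{aligned}\tag{7}$$

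This gives one inequality. For the other, let $U$ be the cell of $\nu$ in a finite partition of $\mathcal P$. Then $I(U;X\mid S,\nu)=0$, and $H(X\mid S,U)\to h(\Pi)$ as the cells shrink. ∎

**Theorem 5.2: (Objectivity)** *Let $\Gamma$ be a chain.*

*(i) Every point of $V_q(\Gamma)$ has a record as a witness.*

*(ii) There is a record of level $r$ if and only if $\ell(r')>\ell(r)$ for all $0\le r'<r$.*

*(iii) Let $(r,\Pi)$ be a record. There are patterns $\tau_i$ with $(r,\tau_i)\in V_{q_i}(\Gamma)$ and $r+h(\tau_i)\to\ell(r)$. Every such sequence satisfies $\Pi_{\tau_i}\to\Pi$.*

**Remark 5.3:** By (i) the records determine the profile, and by (ii) and (iii) the profile determines the records. This is Theorem 3.2(c). Part (iii) also says that at a record level all nearly best-fitting rules report nearly the same weighted transition sets.

**Proof:** Fix $r$. Among the points of level at most $r$, take one of least score, and among those one of least level. Call it $(r^*,\Pi^*)$. It is unique by (1), so it is a record. Together with Lemma 5.1, this proves (ii).

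For (i), let $(r,\Pi)$ witness $(\beta,\tau)$, and take $(r^*,\Pi^*)$ as above. The two models are comparable. Couple them, with a common outcome, as after Definition 2.1. Then

$$I(\nu;X\mid S,\nu^*)=\max\{h(\Pi^*)-h(\Pi),0\}\le r-r^*.$$

Adjoin the label $U$ of the witness, conditionally independent of $\nu^*$ given $(S,\nu,X)$. This independence gives $I(U;X\mid S,\nu,\nu^*)\le I(U;X\mid S,\nu)$. By the chain rule,

$$\begin{aligned}I(U;X\mid S,\nu^*)&\le I(\nu;X\mid S,\nu^*)+I(U;X\mid S,\nu,\nu^*)\\&\le(r-r^*)+(\beta-r).\end{aligned}$$

So $(r^*,\Pi^*)$ is a witness.

For (iii), existence was shown in the proof of Lemma 5.1. Given any such sequence, choose witnesses $(r_i,\Pi_i)$. Their levels are at most $r$, so their scores are at least $\ell(r)$. By (7), the scores tend to $\ell(r)$ and $I(\nu;X\mid S,U)\to0$. Compactness and the record property force $(r_i,\Pi_i)\to(r,\Pi)$. Consequently

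$$I(U;X\mid S,\nu)\le r-r_i\to0.$$

By Pinsker's inequality, the expected distances of both $\nu$ and $P(X\in\cdot\mid S,U)$ from $P(X\in\cdot\mid S,\nu,U)$ tend to 0. Thus $\Pi_{\tau_i}$ and $\Pi_i$ have the same limit. ∎

## 6 Simulation and Self-Consistency

We next show that the profile of every chain is produced by a source. Its selection function is built in layers. Each layer is chosen deterministically, but it behaves as if it were random against all programs of depth up to its level.

Every chain has a greatest point, found by maximizing the level and then minimizing the entropy.

**Theorem 6.1: (Simulation)** *Let $\Gamma$ be a chain with greatest point $(r^*,\Pi^*)$. There are selection functions $F_n$ with $\mathrm{KP}(F_n)\le r^*n+o(n)$ such that, for $X^n\sim P_{F_n}$ and every $q$,*

$$V_q(X^n)\to V_q(\Gamma)\quad\text{and}\quad\Pi(F_n,X^n)\to\Pi^*\qquad\text{in probability.}$$

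**Proof:** Fix a rational $\epsilon>0$.

*Step 1: a finite approximation.* Choose an increasing, $\epsilon$-dense sequence $(r_j,\Pi_j)$, $0\le j\le s$, in $\Gamma$. Let it start at level 0 and end at the greatest point. Composing the couplings of Definition 2.1 gives variables $(S,\nu_0,\dots,\nu_s)$ in which $(\nu_j)$ is a martingale given $S$.

Partition $\mathcal P$ into finitely many Borel cells of diameter at most $\epsilon$, and let $C_j$ be the cell of $\nu_j$. Put

$$\mu_j=E[\nu_s\mid S,C_0,\dots,C_j]=E[\nu_j\mid S,C_0,\dots,C_j].$$

Then $\mu_j$ is within $\epsilon$ of $\nu_j$. For each state of positive probability we obtain a finite probability tree with paths $(C_0,\dots,C_s)$. Its nodes carry measures, and the measure at an internal node is the weighted average of those at its children.

Because the models are balanced, the law of $S$ is stationary for the Markov chain on states that emits letters according to $E[\nu_0\mid S]$. Its support therefore splits into closed irreducible classes.

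Replace the branching probabilities, the leaf measures and the class masses by nearby rational ones with the same zeros, and recompute the internal measures by averaging. The classes remain closed and irreducible, and their stationary laws vary continuously. We may thus assume that all these data are rational and that the stationary law of $(S,\mu_j)$ is within $2\epsilon$ of $\Pi_j$.

*Step 2: a random source.* Divide the times $1,\dots,n$ into one interval per class, with lengths proportional to the class masses up to rounding. Use the first $K$ steps of each interval to write a fixed state of that class. For every other time $t$ and every state $y$ in a class, draw an independent path $\theta_{t,y}$ in the tree of $y$. Let $\theta^j$ be the array of all these paths, truncated after coordinate $j$.

Define a selection function $F^{(j)}$ whose value at time $t$ is the measure at the node reached by $\theta^j_{t,y_t}$. At the prescribed steps its value is the prescribed point mass. At any other step whose state lies outside the classes its value is uniform.

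Generate $X^n$ from $F^{(s)}$. The factors of $P_{F^{(s)}}(x)$ involve independent paths. Averaging them one by one shows that

$$P(X^n=x\mid\theta^j)=P_{F^{(j)}}(x).\tag{8}$$

Let $A$ be the event that the empirical law of $(y_t,\theta_{t,y_t})$, over the unprescribed times, is within $\epsilon/2$ in total variation of the stationary law from Step 1. This event is decidable. By the law of large numbers for finite irreducible Markov chains, $P(A^c)\to0$. On $A$, for large $n$, each $\Pi(F^{(j)},X^n)$ is within $3\epsilon$ of $\Pi_j$.

*Step 3: fixing the layers.* Put $k_j=\lfloor r_jn\rfloor$ and $k_{s+1}=\infty$. Define

$$E_j=W(F^{(j)},F_*,X^n)+\sum_{k_j<d(p)\le k_{j+1}}2^{k_j-|p|}\,W(F^{(j)},F_p,X^n).$$

By (3), (4) and (8),

$$E[E_j\mid\theta^j]\le2\qquad\text{for every possible value of }\theta^j.\tag{9}$$

Fix $\theta^0,\dots,\theta^s$ in turn. At stage $j$, among the extensions of the preceding choice that have positive probability, take the first that minimizes

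$$Z_j(\theta^j)=E\Big[\mathbf 1_{A^c}+\frac1n\sum_{i<j}E_i\ \Big|\ \theta^j\Big].$$

This is a finite sum of rational numbers, and it involves only programs of depth at most $k_j$. By Lemma 4.1, the choices through stage $j$ can be computed from the first $k_j$ bits of $\Omega$, the numbers $n,k_0,\dots,k_s$, and the data of Step 1. Hence, with a constant depending on $\Gamma$ and $\epsilon$,

$$\mathrm{KP}(F^{(j)})\le k_j+O(\log n).\tag{10}$$

A minimum is at most an average. So the chosen arrays satisfy $Z_0\le P(A^c)$ and, by (9), $Z_{j+1}\le Z_j+2/n$. Apply (9) once more with $j=s$. For the now fixed source $P_{F^{(s)}}$, the expectation of $\mathbf 1_{A^c}+n^{-1}\sum_{j\le s}E_j$ is at most

$$P(A^c)+2(s+1)/n=o(1).$$

By Markov's inequality, with probability tending to 1 the event $A$ holds and every $E_j$ is at most $n$.

*Step 4: the ladder.* On this event the pairs $(k_j,F^{(j)})$ form a ladder of slack $O((\log n)/n)$. Indeed, (L1) is (10), and (L2) follows from the first term of $E_j$. A shortest program for any $F$ has its depth in one of the intervals $(k_j,k_{j+1}]$, and then

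$$W(F^{(j)},F,X^n)\le n\,2^{\mathrm{KP}(F)-k_j}.$$

This gives (L3). The graph of the ladder is within $O(\epsilon)$ of $\Gamma$.

Let $\epsilon\to0$ sufficiently slowly with $n$, and put $F_n=F^{(s)}$. We obtain sets of outputs, of probability tending to 1, such that Proposition 3.7 applies to every sequence chosen from them. This proves the theorem. Choosing one such sequence proves Theorem 3.2(b). ∎

We can now treat self-consistency. Suppose the data have limiting profile $V(\Gamma)$. Say that another profile *agrees with the data up to $\beta$* if, for every $q$, it has the same points as $V_q(\Gamma)$ with first coordinate at most $\beta$.

**Theorem 6.2: (Self-Consistency)** *Let $\Gamma$ be a chain, let $0\le\beta\le B$, and let $(r^*,\Pi^*)$ be its last record of level at most $\beta$.*

*(i) There are sources of complexity at most $r^*n+o(n)$ whose models on their own outputs converge in probability to $\Pi^*$, and whose output profiles converge in probability to a profile that agrees with the data up to $\beta$.*

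*(ii) Suppose $\mathrm{KP}(F_n)\le cn+o(n)$ with $c<r^*$. There are sets of outputs, of $P_{F_n}$-probability at least $1-2/n$, such that no limiting profile of strings chosen from these sets agrees with the data up to $\beta$.*

**Proof:** The last record exists: it is the point of least level among those of level at most $\beta$ and score $\ell(\beta)$.

For (i), apply Theorem 6.1 to the part of $\Gamma$ with levels at most $r^*$. By Theorem 5.2(i), its profile agrees with the data up to $\beta$.

For (ii), put $k=\mathrm{KP}(F_n)$. By (3), (4) and Markov's inequality, with probability at least $1-2/n$,

$$W(F_n,F_*,X^n)+\sum_{d(p)>k}2^{k-|p|}\,W(F_n,F_p,X^n)\le n.$$

On this event, for large $n$, the pair $(k,F_n)$ and the pairs $(r,G_r)$ with $r\le k$ form a ladder of slack $O((\log n)/n)$. Programs of depth at most $k$ are handled by (6), and the others by the last display.

Pass to a subsequence on which the graphs converge. By Proposition 3.7, any limiting profile is $V(\Gamma')$ for a compact set $\Gamma'$ with all levels at most $c$. By Lemma 5.1, its function $\ell$ is constant on $[c,B]$. The function of the data satisfies $\ell(c)>\ell(r^*)$, so the two profiles differ at some level at most $r^*\le\beta$. ∎

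## 7 Interpretation for Decisions and Stochasticity

A decision problem with $q$ actions is a real loss function $L(y,u,a)$, and a causal strategy for it is a $q$-rule. Let $e_x(\beta)$ be the least average loss on $x$ of a strategy of complexity at most $\beta n$. For a model $\Pi$, define the conditional distortion-rate function

$$\Delta_\Pi(R)=\inf\{E\,L(S,U,X):\ I(U;X\mid S,\nu)\le R\}.$$

**Corollary 7.1: (Decisions)** *Suppose $V(x_n)\to V(\Gamma)$ for a chain $\Gamma$. For each finite decision problem, put*

$$e(\beta)=\inf\{\Delta_\Pi(\beta-r):\ (r,\Pi)\text{ is a record},\ r\le\beta\}.$$

*Then $e_{x_n}(\beta)\to e(\beta)$ at every continuity point $\beta\in(0,B)$ of $e$. For every chain, one sequence of strings realizes these curves for all finite decision problems simultaneously.*

**Proof:** By Theorem 5.2(i), $e(\beta)$ is the minimum of $E_\tau L$ over $(\beta,\tau)\in V_q(\Gamma)$. Hausdorff convergence gives $\liminf e_{x_n}(\beta)\ge e(\beta)$, and $\limsup e_{x_n}(\beta)\le e(\beta')$ for every $\beta'<\beta$. The last claim follows from Theorem 3.2(b). ∎

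**Example 7.2:** Take a binary alphabet, $K=0$, and the fair coin at level 0. At level $0.1$ put one of two models, each of entropy $1/2$:

- equal weights on the coins of bias $p$ and $1-p$, where $H(p)=1/2$, so that $p\approx0.11$;
- weight $1/2$ on the fair coin and $1/4$ on each deterministic coin.

The two chains have the same function $\ell$, so code lengths do not distinguish them. In both, the least rate of prediction errors tends to about $0.32$ as $\beta\uparrow0.1$. It then drops to about $0.11$ for the first chain and to $0.25$ for the second.

The chaotic probability program started from Kolmogorov's distinction between stochastic randomness and mere absence of regularity. In the sense of algorithmic statistics [16], taken at linear scale, call $(x_n)$ *stochastic* if there are $F_n$ with

$$\mathrm{KP}(F_n)=o(n),\qquad-\log P_{F_n}(x_n)\le\mathrm{KP}(x_n)+o(n).$$

This property can be read off from the frequencies.

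**Corollary 7.3: (Stochasticity)** *Suppose $V(x_n)\to V(\Gamma)$ for a chain $\Gamma$. Then $\mathrm{KP}(x_n)/n\to\ell(B)$, and $(x_n)$ is stochastic if and only if $\Gamma$ has exactly one record.*

**Proof:** We use two conversions.

First, a $q$-rule $\varphi$ with pattern $\tau$ gives a selection function $F$ that uses the empirical law of the outcome given the state and the label. It satisfies $\mathrm{KP}(F)\le\mathrm{KP}(\varphi)+O(\log n)$ and $-\log P_F(x)=nh(\tau)$. Shannon–Fano coding then gives $\limsup\mathrm{KP}(x_n)/n\le\ell(B)$. The rule that announces the $t$-th letter of $x$ at time $t$ has complexity at most $\mathrm{KP}(x)+O(1)$ and has $h(\tau)=0$. This gives the reverse inequality for the lower limit.

Second, for each $\epsilon>0$ there is a finite set of rational measures such that every $\nu$ has a member $\nu'$ of the set with $\nu'\ge2^{-\epsilon}\nu$. Labeling the values of $F$ by such members gives a rule of complexity at most $\mathrm{KP}(F)+O(1)$. Since entropy is at most cross-entropy, its pattern satisfies $nh(\tau)\le-\log P_F(x)+\epsilon n$.

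By the second conversion, stochasticity implies $\ell(0)=\ell(B)$. The first conversion and a diagonal argument give the converse. By Theorem 5.2(ii) and Lemma 5.1, this equality holds exactly when 0 is the only record level. ∎

## 8 Conclusions and Future Work

In the limit of long sequences, weighted sets of transition measures can be attached to the data without postulating a source. A stochastic sequence has one record model, whose transition sets may contain many measures. Any other sequence has a totally ordered family of them. The records determine the frequencies available to causal rules at every complexity rate, the value of every finite decision problem, and the complexity needed to simulate the data faithfully.

Three questions remain. The inequalities (5) and (6) are explicit, but our passage to profiles uses compactness and gives no rate of convergence. The estimator uses bits of $\Omega$, so a practical version needs a bound on the running time of rules. Finally, our rules are total and read the data in order. The proofs use both properties, and we do not know the classification for partial rules or for Kolmogorov's rules [11], which may choose the order of inspection.

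## References

[1] D. Blackwell, *Equivalent comparisons of experiments*, Annals of Mathematical Statistics, 24 (1953), pp. 265–272.

[2] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, Cambridge University Press, second ed., 2011.

[3] A. P. Dawid, *Calibration-based empirical probability*, Annals of Statistics, 13 (1985), pp. 1251–1274.

[4] G. de Cooman and J. De Bock, *Randomness is inherently imprecise*, International Journal of Approximate Reasoning, 141 (2022), pp. 28–68.

[5] P. I. Fierens and T. L. Fine, *Towards a chaotic probability model for frequentist probability: the univariate case*, in ISIPTA'03 Proceedings, 2003, pp. 245–259.

[6] P. I. Fierens, L. C. Rêgo and T. L. Fine, *A frequentist understanding of sets of measures*, Journal of Statistical Planning and Inference, 139 (2009), pp. 1879–1892.

[7] C. Fröhlich, R. Derr and R. C. Williamson, *Towards a strictly frequentist theory of imprecise probability*, Proceedings of Machine Learning Research, 215 (2023), pp. 230–240.

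[8] P. Gács, J. Tromp and P. Vitányi, *Algorithmic statistics*, IEEE Transactions on Information Theory, 47 (2001), pp. 2443–2463.

[9] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder, *Omnipredictors*, in ITCS Proceedings, 2022.

[10] Y. Kalnishkan, M. V. Vyugin and V. Vovk, *Generalised entropies and asymptotic complexities of languages*, Information and Computation, 237 (2014), pp. 101–141.

[11] A. N. Kolmogorov, *On tables of random numbers*, Sankhyā A, 25 (1963), pp. 369–376.

[12] L. A. Levin, *Uniform tests of randomness*, Soviet Mathematics Doklady, 17 (1976), pp. 337–340.

[13] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, Springer, third ed., 2008.

[14] L. C. Rêgo, *Conditioning in chaotic probabilities interpreted as a generalized Markov chain*, in ISIPTA'07 Proceedings, 2007.

[15] L. C. Rêgo and T. L. Fine, *Estimation of chaotic probabilities*, in ISIPTA'05 Proceedings, 2005, pp. 297–305.

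[16] N. Vereshchagin and A. Shen, *Algorithmic statistics: forty years later*, in Computability and Complexity, Springer, 2017; arXiv:1607.08077.

[17] N. Vereshchagin and P. Vitányi, *Kolmogorov's structure functions and model selection*, IEEE Transactions on Information Theory, 50 (2004), pp. 3265–3290.

[18] N. Vereshchagin and P. Vitányi, *Rate distortion and denoising of individual data using Kolmogorov complexity*, IEEE Transactions on Information Theory, 56 (2010), pp. 3438–3454.

[19] V. Vovk, A. Takemura and G. Shafer, *Defensive forecasting*, in AISTATS Proceedings, 2005.

[20] V. V. V'yugin, *Does snooping help?*, Theoretical Computer Science, 276 (2002), pp. 407–415.
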